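# A Sharp Threshold for Exact Task Offloading with Noisy Computation Costs on High-Degree Task Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication assumption of Guo, Lin, Xu and Li says that communication inside the cloud costs no more than communication between the cloud and the edge. By itself it does not make the offloading cost submodular. We determine what it gives when computation costs are noisy. In our model all links carry the same four costs and the nominal computation costs are arbitrary. Each computation cost is multiplied by an independent copy of a fixed random variable with a regular density and finite moments. For all non-submodular link costs and every such noise we find an explicit parameter $\rho$. If $\rho>1$, optimal offloading is intractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even on $n$-task graphs of minimum degree at least $n^{2/3}$. If $\rho<1$, a randomized polynomial-time algorithm that is given the nominal costs finds an exact optimum with high probability on every graph of minimum degree at least $C\sqrt{n\ln n}$. Degree $C\ln n$ suffices when the two inter-partition costs agree, and uniform noise needs no degree condition. The parameter is finite exactly when the communication assumption holds strictly, up to exchanging the two sides.

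## I. Introduction

An application in an edge-cloud environment places each of its tasks on an edge server or in the cloud. A task pays a computation cost that depends on its side. A directed link pays $l^1,l^2,l^3$ or $l^4$ according as it runs edge to edge, edge to cloud, cloud to edge, or cloud to cloud. The offloading problem is to minimize the total.

Guo et al. [1] proposed the *communication assumption* $l^4\le l^2,l^3$ as the boundary between easy and hard instances, arguing that it implies submodularity. Submodularity of a link's cost, however, requires
$$\Delta:=l^1+l^4-l^2-l^3\le 0.$$
The costs $(6,3,3,1)$ satisfy the assumption and have $\Delta=1$. The argument of [1] is valid under the stronger condition $l^1,l^4\le l^2,l^3$ used in its examples.

The experiments in [1] suggest another role for the assumption. They use fixed graphs, fixed ratios of link costs, and *random* computation costs. We therefore ask: **when does the communication assumption make exact offloading easy on a worst-case graph with noisy computation costs?**

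### A. Related Work

The model with four link costs is due to Du et al. [2]. For $\Delta\le0$ it reduces to minimum cut [3]. For $\Delta>0$ and $l^2=l^3\ge l^4$ it is a form of generalized vertex cover, studied in the worst case by Hassin and Levin [4]. Our input model is a multiplicative version of smoothed analysis [5], [6], with noise of constant relative size.

The closest work is by Gamarnik, Goldberg and Weber [7]. Building on correlation decay [8], they developed a cavity recursion for optimization with random costs. They obtained approximation schemes on bounded-degree graphs with sufficiently weak interactions, and hardness for independent sets with exponential weights at large degree. Their bounds do not meet. Helmuth et al. [9] approximate the partition function of the Ising model with strong random fields on bounded-degree and sparse random graphs.

We borrow several ideas. Lemma 6 is a continuous form of the recursion in [7]. Lemma 7 applies dead-end elimination [10] to expected values. Refining only undecided samples comes from adaptive multilevel Monte Carlo [11], [12], and nesting the levels resembles multilevel Picard iteration [13]. Encoding MAX-CUT by weakly coupled bistable gadgets follows Sly [14].

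### B. Our Contributions

Suppose $\Delta>0$. After exchanging the two sides if necessary, assume $l^4\le l^1$; this is automatic under the communication assumption. Let the noise have density $f$ and tail $\bar F$, subject to Definition 1. Put
$$s_1=\frac{l^2-l^4}{\Delta},\qquad s_2=\frac{l^3-l^4}{\Delta},\qquad \theta(s)=\sup_{t>0}\frac{tf(t)}{s+\bar F(t)}\quad(s>0),$$
$$\rho=\sqrt{\theta(s_1)\,\theta(s_2)},$$
with $\rho=\infty$ if $s_1\le0$ or $s_2\le0$. We prove the following.

- For $\rho>1$, offloading is hard unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even on high-degree graphs and even to approximate within some constant factor (Theorem 2).
- For $\rho<1$, an exact optimum can be found with high probability in polynomial time, given the nominal costs, when the minimum degree is at least $C\sqrt{n\ln n}$. If $l^2=l^3$, degree $C\ln n$ suffices (Theorem 5).
- On all graphs, it suffices that $s_1,s_2>0$ and $\kappa<\sqrt{s_1s_2}$, where $\kappa=\sup_t tf(t)$. For uniform noise this is exactly the condition $\rho<1$.

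The last condition bounds the worst-case influence of a task's neighbors. On high-degree graphs the true threshold can lie arbitrarily far beyond it (Section IV-D). The tail $\bar F$ accounts for the difference. Tasks that are likely to be on the edge raise their neighbors' marginal communication costs, so a further change matters less in relative terms.

## II. Preliminaries

Fix nonnegative rational link costs with $\Delta>0$ and $l^4\le l^1$. An instance consists of the following.

- A directed graph $(V,E)$ on $n$ tasks, without loops or repeated links. Opposite links are allowed. Task $v$ lies on $d_v$ links, and $\sum_{u\sim v}$ runs over their other ends, with multiplicity.
- Some *static* tasks, each confined to a prescribed side as in [1]. These include the latency-constrained tasks. All other tasks are *movable*, and the minimum degree $D$ is taken over movable tasks. Isolated tasks are trivial and are discarded.
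- Nonnegative rational nominal costs on both sides for each movable task. The actual costs $w_v^{edg},w_v^{cld}$ are the nominal ones multiplied by independent copies of the noise.

**Definition 1.** A positive random variable is an *admissible noise* if all its moments are finite, its density $f$ has finitely many discontinuities, and $\kappa=\sup tf(t)<\infty$. We also require that its tail can be evaluated, and samples drawn, to $j$ bits in time polynomial in $j$. Suprema are taken over continuity points of $f$.

An algorithm reads as many bits of the actual costs as it needs. Probabilities are over the noise and the algorithm's coins. Constants, including exponents of running times, may depend on the link costs and the noise.

Write $x_v=1$ for the edge and $x_v=0$ for the cloud. For movable $v$, let $h_v=(w_v^{cld}-w_v^{edg})/\Delta$. Up to a term independent of the placement, the total cost divided by $\Delta$ is
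$$H(x)=\sum_{(u,v)\in E}(s_2+x_u)(s_1+x_v)-\sum_{v\text{ movable}}h_vx_v.$$
This is affine in $x_v$ with slope $Y_v(x)-h_v$. Here the *load* of $v$ is
$$Y_v(x)=\sum_{(v,u)\in E}(s_1+x_u)+\sum_{(u,v)\in E}(s_2+x_u)=\mu_v+\sum_{u\sim v}x_u,$$
and $\mu_v=Y_v(0)$.

## III. Hardness of Offloading Above the Threshold

We use the APX-hardness of MAX-CUT in maximum degree three [15]. For some $\gamma>0$, it is NP-hard to estimate the maximum cut size $\mathrm{mc}$ of such a graph on $\nu$ vertices within $\gamma\nu$.

**Theorem 2.** *Let the noise be admissible and $\rho>1$. There is $\varepsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds a $(1+\varepsilon_0)$-approximate placement with probability at least $2/3$ on every instance with $D\ge n^{2/3}$. This holds even if the algorithm is given the nominal costs.*

As $s\downarrow0$ we have $\theta(s)\to\infty$. Otherwise $tf\le c\bar F$ for some $c$, so $t^c\bar F(t)$ is nondecreasing, contradicting the finiteness of all moments. Also $\theta$ is right-continuous, being a supremum of continuous nonincreasing functions. We can therefore choose $\tilde s_i>\max(s_i,0)$ with $\theta(\tilde s_1)\theta(\tilde s_2)>1$.

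Let $Q$ be the generalized inverse of $\bar F$, and let $S(x)=\int_0^xQ$. The function $S$ is continuous, strictly increasing and strictly concave on $[0,1]$.

**Lemma 3.** *There are $\omega_1,\omega_2>0$ such that*
$$\mathcal E(x,y)=(\tilde s_2+x)(\tilde s_1+y)-\omega_1S(x)-\omega_2S(y)$$
*has two global minimizers on $[0,1]^2$ with different first coordinates.*

*Proof.* In the coordinates $(X,Y)=(S(x),S(y))$, write $\mathcal E=\Phi(X,Y)-\omega_1X-\omega_2Y$. The function $\Phi$ is continuous and strictly increasing in each variable.

We first show that $\Phi$ is not convex. Choose continuity points $t_1,t_2$ such that $x_0=\bar F(t_1)$ and $y_0=\bar F(t_2)$ satisfy
$$t_1f(t_1)\,t_2f(t_2)>(\tilde s_2+x_0)(\tilde s_1+y_0).$$
Temporarily set $\omega_1=(\tilde s_1+y_0)/t_1$ and $\omega_2=(\tilde s_2+x_0)/t_2$. Then $(x_0,y_0)$ is an interior critical point of $\mathcal E$. The Hessian there has diagonal entries $\omega_i/f(t_i)$ and off-diagonal entries $1$, so its determinant is negative. Thus $\Phi$ minus a linear function has a critical point that is not a minimum, and $\Phi$ is not convex.

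Take an interior point at which the convex envelope of $\Phi$ is strictly below $\Phi$. Now let $(\omega_1,\omega_2)$ be a subgradient of the envelope there. The point is a convex combination of minimizers of $\Phi-\omega_1X-\omega_2Y$ and is not itself one. Hence there are at least two minimizers.

If $\omega_1\le0$, all minimizers have $X=0$, which is impossible because the point is interior. Thus $\omega_1>0$, and likewise $\omega_2>0$. Finally, $\mathcal E$ is strictly convex in $y$, so distinct minimizers differ in $x$. ∎

Let $\bar x-r$ and $\bar x+r$ be the least and greatest first coordinates of minimizers, so that $r>0$. Put $\tau=\gamma r^2/4$. By compactness, all large integers $M$ satisfy
$$\mathcal E(x,y)\ge\min\mathcal E+3/M\qquad\text{whenever }|x-\bar x|\ge r+\tau.\tag{1}$$
Fix a large such $M$ and put $N=\nu^3$. The transformation is as follows.

- **Tasks.**
  - For each vertex $i$, create a group $A_i$ of $N$ tasks with nominal cloud cost $\Delta MN\omega_1$.
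  - Also create a group $B_i$ of $MN$ tasks with nominal cloud cost $\Delta N\omega_2$.
  - Set all nominal edge costs to zero, and add a pool of $O(N)$ tasks confined to the edge.
- **Links.**
  - Add all links from $A_i$ to $B_i$. For each graph edge $ij$ with $i<j$, add all links from $A_i$ to $A_j$.
  - Join movable tasks to pool tasks by pairs of opposite links. Use enough pairs that the linear coefficient of $x_v$ in the communication part of $H$ becomes $MN\tilde s_1-\deg(i)N\bar x+O(1)$ on $A_i$, and $N\tilde s_2+O(1)$ on $B_i$.

The last step is possible for large $M$, because $\tilde s_i>s_i$ and each pair adds
$$s_1+s_2+2=1+(l^1-l^4)/\Delta\ge1$$
to the coefficient. There are $n=O(\nu^4)$ tasks, so $D\ge N\ge n^{2/3}$ for large $\nu$.

**Lemma 4.** *With probability $1-o(1)$,*
$$\bigl|N^{-2}\min H-K+2r^2\,\mathrm{mc}\bigr|\le4\tau\nu,$$
*where $K$ is an explicit quantity determined by the construction.*

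*Proof.* Let $x_i,y_i$ be the fractions of $A_i,B_i$ placed on the edge. Up to the $O(1)$ errors in the coefficients, it is best to choose the tasks with the largest noise values. Their noise values, summed and divided by the group size, give the empirical version $\hat S$ of $S$.

The uniform distance between $\hat S$ and $S$ is at most the $L^1$ distance between the quantile functions, which equals the $L^1$ distance between the tails. Hence
$$\mathbb E\|\hat S-S\|_\infty\le\int_0^\infty\sqrt{\bar F(t)/N}\,dt=O(N^{-1/2}).$$
Apply Markov's inequality to the sum of these errors, and use the uniform continuity of $\mathcal E$. With probability $1-o(1)$, the value $N^{-2}\min H$ is an explicit constant, plus $o(\nu)$, plus the minimum over $x_i,y_i\in[0,1]$ of
$$M\sum_i\bigl(\mathcal E(x_i,y_i)-\min\mathcal E\bigr)+\sum_{ij}(x_i-\bar x)(x_j-\bar x).\tag{2}$$

Let the MAX-CUT instance have $m$ edges. Choosing the two extreme minimizers according to a maximum cut gives (2) the value $r^2(m-2\,\mathrm{mc})$.

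Conversely, move each $x_i$ to the nearest point of $[\bar x-r,\bar x+r]$. This changes the second sum by at most three times the distance moved. By (1), the $i$th term of the first sum pays for any move longer than $\tau$. The second sum is multilinear, so on the smaller box it is at least its least value at a corner, namely $r^2(m-2\,\mathrm{mc})$. Thus (2) is at least $r^2(m-2\,\mathrm{mc})-3\tau\nu$. ∎

*Proof of Theorem 2.* Construct the instance, sample the noise, and run the supposed algorithm. By Lemma 4, the optimum determines $\mathrm{mc}$ within $\gamma\nu/2$. The optimal total cost is $O(\nu N^2)$ with probability $1-o(1)$. So a sufficiently small $\varepsilon_0$ adds at most $\gamma\nu/4$ to the error. Replacing the finitely many real constants by sufficiently close fixed rationals adds at most another $\gamma\nu/4$. We obtain an estimate within $\gamma\nu$ with probability $2/3-o(1)$, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

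## IV. Latency-Constrained Offloading Below the Threshold

**Theorem 5.** *Let the noise be admissible and $s_1,s_2>0$. For a sufficiently large constant $C$, a randomized polynomial-time algorithm finds an optimal placement with probability $1-O(1/n)$ in each of the following cases:*

1. *$\rho<1$ and $D\ge C\sqrt{n\ln n}$;*
2. *$\theta(s_1),\theta(s_2)<1$ and $D\ge C\ln n$;*
3. *$\kappa<\sqrt{s_1s_2}$, with no condition on the graph.*

*In cases 1 and 2 the algorithm is also given the nominal costs.*

When $l^2=l^3$, the condition on $\theta$ in case 2 is just $\rho<1$.

Throughout this section we condition on all edge computation costs. The $h_v$ remain independent. Let $\bar F_v$ and $f_v$ be their tails and densities on $(0,\infty)$, and write $\theta_i=\theta(s_i)$.

If $v$ has nominal cloud cost $w>0$, then $\bar F_v(y)=\bar F(t)$ and $yf_v(y)\le tf(t)$, where $t=(\Delta y+w_v^{edg})/w$. If $w=0$, both functions vanish. Thus, almost everywhere,
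$$yf_v(y)\le\kappa,\qquad yf_v(y)\le\theta_i\bigl(s_i+\bar F_v(y)\bigr)\quad(i=1,2).\tag{3}$$

### A. Cost Difference of a Single Task

A *pinning* $\sigma$ fixes $|\sigma|$ movable tasks at values in $[0,1]$. Static tasks are always regarded as pinned, but are not counted in $|\sigma|$. Let $x^\sigma$ be the lexicographically first minimizer of $H$ with the remaining, *free*, tasks in $\{0,1\}$. Write $\sigma[v\leftarrow z]$ for the pinning that also fixes $x_v=z$.

**Lemma 6.** *For a free task $v$, let*
$$p=\frac1{d_v}\sum_{u\sim v}\int_0^1x_u^{\sigma[v\leftarrow z]}\,dz.$$
*Then $x_v^\sigma=1$ if $h_v>\mu_v+d_vp$, and $x_v^\sigma=0$ if $h_v<\mu_v+d_vp$.*

*Proof.* The function $z\mapsto H(x^{\sigma[v\leftarrow z]})$ is a minimum of finitely many affine functions. Its derivative is $Y_v(x^{\sigma[v\leftarrow z]})-h_v$ almost everywhere. Its value at $1$ minus its value at $0$ is therefore $\mu_v+d_vp-h_v$. ∎

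### B. Confining the Loads

*Windows* are intervals $[a_v,b_v]\subseteq[\mu_v,\mu_v+d_v]$, one for each movable task, chosen without looking at the actual cloud costs.

They are *$k$-valid* for a given $h$ if $Y_v(x^\sigma)\in[a_v,b_v]$ for all movable $v$ and all $|\sigma|\le k+1$.

They are *$\alpha_0$-contracting* if there are numbers $\phi_v=\Theta(1/d_v)$ such that $f_v\le\phi_v$ almost everywhere on $[a_v,b_v]$, and
$$2\sum_{(u,v)\in E}z_uz_v\le\alpha_0\sum_{v\text{ movable}} z_v^2/\phi_v\tag{4}$$
for all $z\ge0$ vanishing on static tasks.

**Lemma 7.** *In each case of Theorem 5 there is $\alpha_0<1$ with the following property. For any constant $c$, any $k\le c\ln n$, and $C$ large enough in terms of $c$, one can compute in polynomial time $\alpha_0$-contracting windows that are $k$-valid with probability $1-O(1/n)$. Neither $\alpha_0$ nor the constants in $\phi_v=\Theta(1/d_v)$ depend on $c$ or $C$.*

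*Proof.* In case 3 take the full intervals, which are always valid, and $\phi_v=\kappa/\mu_v$. Since
$$\sum_v\mu_vz_v^2=\sum_{(u,v)\in E}(s_1z_u^2+s_2z_v^2),$$
inequality (4) holds with $\alpha_0=\kappa/\sqrt{s_1s_2}$. We turn to cases 1 and 2.

*Construction.* Let $e_v=7\sqrt{d_v\ln n}$, and start from the full intervals. For the current windows define $x_v^+=\bar F_v(a_v)$ and $x_v^-=\bar F_v(b_v)$. At a static task, both equal its prescribed value.

Compute $Y_v(x^\pm)$ within additive error $1$. Perform one of the following steps, recompute, and repeat for as long as the computed values allow:

- if $Y_v(x^-)\ge a_v+e_v$, increase $a_v$ by $1$;
- if $Y_v(x^+)\le b_v-e_v$, decrease $b_v$ by $1$.

By monotonicity, each step preserves
$$a_v\le Y_v(x^-)\le Y_v(x^+)\le b_v.$$
Hence there are at most $\sum_vd_v\le2n^2$ steps. At termination,
$$Y_v(x^-)\le a_v+2e_v,\qquad b_v\le Y_v(x^+)+2e_v.\tag{5}$$

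*Validity.* The sequence of windows does not depend on $h$. At each step consider the sums
$$\sum_{u\sim v}\mathbf 1[h_u>b_u]\quad\text{and}\quad\sum_{u\sim v}\mathbf 1[h_u\ge a_u],$$
in which static tasks contribute their prescribed values. Each neighbor occurs at most twice. By Hoeffding's inequality, either sum deviates from its mean by more than $e_v/3$ with probability at most $2\exp(-e_v^2/(9d_v))\le2n^{-5}$. With probability $1-O(n^{-2})$, no such deviation occurs at any task or step.

Assume this, and fix $|\sigma|\le k+1$. Suppose all loads in $x^\sigma$ lie in the current windows, as they do initially. By optimality, a free task with $h_u>b_u$ is on the edge, and one with $h_u<a_u$ is in the cloud. Thus
$$Y_v(x^-)-\tfrac{e_v}{3}-2(k+1)\le Y_v(x^\sigma)\le Y_v(x^+)+\tfrac{e_v}{3}+2(k+1).$$
In both cases $D\ge C\ln n$, so $e_v/3+2(k+1)\le e_v-2$ for large $C$. The loads therefore lie in the next windows too.

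*Width.* For the final windows put $\delta_v=\ln(b_v/a_v)$ and $g_v=x_v^+-x_v^-$. Set both to zero at static tasks. Integrating (3) over the window gives
$$\ln\frac{s_i+x_v^+}{s_i+x_v^-}\le\theta_i\delta_v.\tag{6}$$
Since $a_v\ge\min(s_1,s_2)\,d_v$, inequality (5) gives
$$\delta_v\le\ln\frac{Y_v(x^+)}{Y_v(x^-)}+O(e_v/d_v).\tag{7}$$
We claim that $\delta:=\max_v\delta_v=O(C^{-1/2})$. In case 2, (6) and (7) give $\delta\le\max(\theta_1,\theta_2)\,\delta+O(C^{-1/2})$, and the claim follows.

In case 1 one of the $\theta_i$ may exceed one, and we use both ends of each link. The logarithmic mean
$$L(p,q)=\int_0^1p^tq^{1-t}\,dt$$
satisfies $L(p,q)\ln(p/q)=p-q$. By Hölder's inequality it is superadditive. Put
$$\lambda_i(v)=L(s_i+x_v^+,\,s_i+x_v^-),\qquad \Lambda_v=L\bigl(Y_v(x^+),Y_v(x^-)\bigr)=\Theta(d_v).$$
Then (6) and (7) become
$$g_v\le\theta_i\delta_v\lambda_i(v),\qquad \delta_v\Lambda_v\le\sum_{u\sim v}g_u+O(e_v).\tag{8}$$
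Let $W=\sum_vg_v\delta_v\Lambda_v$. Superadditivity, the AM–GM inequality and the first part of (8) give
$$W\ge\sum_{(u,v)\in E}\bigl(g_u\delta_u\lambda_1(v)+g_v\delta_v\lambda_2(u)\bigr)\ge\frac2\rho\sum_{(u,v)\in E}g_ug_v.$$
The second part of (8) now gives $W\le\rho W+O(\sum_vg_ve_v)$. Also $W=\Omega(\sum_vd_vg_v^2)$, since $g_v=O(\delta_v)$. By Cauchy–Schwarz,
$$\sum_vd_vg_v^2=O\Bigl(\sum_ve_v^2/d_v\Bigr)=O(n\ln n).$$
Consequently, for movable $v$,
$$\frac1{d_v}\sum_{u\sim v}g_u\le\Bigl(\frac2{d_v}\sum_ug_u^2\Bigr)^{1/2}=O\Bigl(\frac{\sqrt{n\ln n}}D\Bigr)=O(1/C).$$
Together with (8), this proves the claim.

*Contraction.* Take $C$ large enough that $\exp(\delta)\le\rho^{-1/2}$, and set
$$\phi_v=\frac{\min_i\theta_i(s_i+x_v^+)}{a_v}=\Theta(1/d_v).$$
By (3), this bounds $f_v$ on the window. Moreover $a_v\ge\sqrt\rho\,b_v\ge\sqrt\rho\,Y_v(x^+)$. Hence
$$\sum_v\frac{z_v^2}{\phi_v}\ge\sqrt\rho\sum_{(u,v)\in E}\left(\frac{z_u^2(s_1+x_v^+)}{\theta_2(s_2+x_u^+)}+\frac{z_v^2(s_2+x_u^+)}{\theta_1(s_1+x_v^+)}\right)\ge\frac2{\sqrt\rho}\sum_{(u,v)\in E}z_uz_v.$$
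This is (4) with $\alpha_0=\sqrt\rho$. ∎

**Lemma 8.** *Given $\alpha_0$-contracting windows and a constant $\alpha\in(\alpha_0,1)$, there are weights $1\le\psi_v=O(n)$ such that $\phi_v\sum_{u\sim v}\psi_u\le\alpha\psi_v$ for every movable $v$.*

*Proof.* Let $A$ be the symmetric matrix counting links between movable tasks, and let $P=\operatorname{diag}(\phi)$. By (4), the nonnegative symmetric matrix $P^{1/2}AP^{1/2}$ has norm at most $\alpha_0$. Thus
$$\bigl((PA)^j\mathbf 1\bigr)_v\le\alpha_0^j\Bigl(\phi_v\sum_u1/\phi_u\Bigr)^{1/2}=O(\alpha_0^jn).$$
Let $c_0=\max(1,\max_v\phi_vd_v/\alpha)$. Set $\psi=c_0\sum_{j\ge0}(PA/\alpha)^j\mathbf 1$ on movable tasks and $\psi=1$ on static tasks. Movable neighbors contribute exactly $\alpha(\psi_v-c_0)$ to the left side of the required inequality. Static neighbors contribute at most $\alpha c_0$. ∎

### C. Deciding a Task by Sampling

Expanding Lemma 6 over all neighbors to logarithmic depth would take quasi-polynomial time. We instead sample neighbors, and spend deeper calls only on those that remain undecided.

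Put $\beta=(1+\alpha)/2$. Fix a rational $\varepsilon\in(0,1/16]$ such that
$$\alpha(1+\varepsilon)(1+16\varepsilon)\le\beta-\varepsilon.\tag{9}$$

**Procedure $\mathrm{Test}(\sigma,v,k,\eta)$.** Here $v$ is free, $k\ge0$ and $0<\eta\le1$. For $0\le j\le k$, set
$$\varepsilon_j=\varepsilon^{k+1-j},\qquad N_j=\lceil1/(\eta\varepsilon_j^3)\rceil.$$

A *probe* draws a uniform link at $v$, with other end $u$, and a uniform $z\in[0,1]$. It then passes through stages $0,\dots,k$. Each stage $i<k$ is skipped with probability $\varepsilon$. If it is not skipped, it obtains an answer:

- if $u$ is pinned, by tossing a coin whose bias is the pinned value;
- if $u$ is free, by calling $\mathrm{Test}(\sigma[v\leftarrow z],u,i,\varepsilon_i)$.

On an answer $0$ or $1$, the probe stops and reports it. After a skip or the answer "?", it continues. Stage $k$ ends the probe without a report. All calls use fresh coins.

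The procedure has three steps.

1. For each $j=0,\dots,k$, run new probes, abandoning each after stage $j$, until $N_j$ of them have reached stage $j$. Let $Z_j$ be the number of probes used. Put $\hat r_j=N_j/Z_j$, and let $\hat q_j$ be the fraction of the $Z_j$ probes that report $1$ at stage $j$.
2. Put $R=4\sum_j\varepsilon_j\hat r_j$, $\;p^-=\sum_j\hat q_j-R$, and $p^+=\sum_j\hat q_j+\hat r_k+R$.
3. Return $1$ if $h_v>\min(b_v,\mu_v+d_vp^+)$. Otherwise return $0$ if $h_v<\max(a_v,\mu_v+d_vp^-)$. Otherwise return "?".

For fixed $h$, let $r_j$ be the probability that a probe reaches stage $j$. Let $q_j$ be the probability that it reports $1$ there.

**Lemma 9.** *Fix $h$ for which the windows are $(|\sigma|+k)$-valid. Then $\mathrm{Test}$ returns $1-x_v^\sigma$ with probability at most $\eta$.*

*Proof.* We use induction on $k$. Give a probe the target bit $x_u^{\sigma[v\leftarrow z]}$ if $u$ is free, and its coin, tossed in advance, if $u$ is pinned. The target has mean $p$, as in Lemma 6. By induction, a wrong report has probability at most $w=\sum_{j<k}\varepsilon_jr_j$. Therefore
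$$\sum_jq_j-w\le p\le\sum_jq_j+r_k+w.\tag{10}$$

The variable $Z_j$ has mean $N_j/r_j$ and variance at most $N_j/r_j^2$. The ratio $\hat q_j/\hat r_j$ is an average of $N_j$ independent bits of mean $q_j/r_j$. By Chebyshev's inequality, except with probability $\sum_j2/(N_j\varepsilon_j^2)\le\eta$, we have for every $j$
$$|r_j-\hat r_j|\le\varepsilon_j\hat r_j,\qquad |q_j/r_j-\hat q_j/\hat r_j|\le\varepsilon_j.$$
These imply $|q_j-\hat q_j|\le2\varepsilon_j\hat r_j$ and $r_j\le2\hat r_j$. Hence (10) gives $p^-\le p\le p^+$. Validity gives $\mu_v+d_vp\in[a_v,b_v]$. By Lemma 6, any bit returned is then correct. ∎

**Lemma 10.** *For weights as in Lemma 8, $\mathrm{Test}$ returns "?" with probability at most $\beta^k\psi_v$, taken over both $h$ and the coins.*

*Proof.* The case $k=0$ is trivial, and we use induction. Fix a probe's choice of $(u,z)$. If it reaches stage $j$, then either all earlier stages were skipped, or the last unskipped one answered "?". This has probability at most
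$$\varepsilon^j+\psi_u\sum_{i<j}\beta^i\varepsilon^{j-1-i}\le\frac{\psi_u\beta^j}{\beta-\varepsilon}.$$
Averaging over $(u,z)$ and using Lemma 8, we get
$$\phi_vd_v\,\mathbb E r_j\le\frac{\alpha\psi_v\beta^j}{\beta-\varepsilon}.$$
The negative binomial identity $\mathbb E[(N_j-1)/(Z_j-1)\mid h]=r_j$, valid for $N_j\ge2$ [16], gives $\mathbb E\hat r_j\le(1+\varepsilon)\mathbb Er_j$.

Task $v$ is pinned in every recursive call, so $(p^-,p^+)$ is independent of $h_v$. The answer "?" requires $h_v$ to lie in a subinterval of its window of length at most $d_v(p^+-p^-)$. Since $\sum_j\varepsilon_j\beta^j\le2\varepsilon\beta^k$, this has probability at most
$$\phi_vd_v\,\mathbb E\Bigl[\hat r_k+8\sum_j\varepsilon_j\hat r_j\Bigr]\le\frac{\alpha(1+\varepsilon)(1+16\varepsilon)}{\beta-\varepsilon}\,\beta^k\psi_v.$$
Now apply (9). ∎

**Lemma 11.** *For every $h$, the expected number of stages executed by $\mathrm{Test}$, including those in recursive calls, is at most $\varepsilon^{-9(k+1)}/\eta$.*

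*Proof.* Skipping guarantees $r_j\ge\varepsilon^{j-i}r_i$ for $j\ge i$. By Wald's identity, the call's own probes execute stage $i$ an expected
$$\sum_{j\ge i}\frac{N_jr_i}{r_j}\le\frac2{\eta\varepsilon_i}\sum_{j\ge i}\varepsilon_j^{-2}\le\frac4{\eta\varepsilon_i^3}$$
times. By induction, each execution with $i<k$ has expected cost at most $2\varepsilon^{-9(i+1)}/\varepsilon_i$. With $t=k-i$, the total is at most
$$\frac{\varepsilon^{-9(k+1)}}\eta\Bigl(4\varepsilon^6+8\sum_{t\ge1}\varepsilon^{5t-4}\Bigr).$$
The bracket is less than one. ∎

*Proof of Theorem 5.* Using the bound $\psi_v=O(n)$, choose $k=O(\ln n)$ such that $\beta^k\psi_v\le n^{-2}$ for all $v$. This choice does not depend on $C$, so Lemma 7 applies. Compute the windows and run $\mathrm{Test}(\emptyset,v,k,n^{-2})$ for every movable $v$. By Lemmas 7, 9 and 10, the answers form the optimal placement $x^\emptyset$ with probability $1-O(1/n)$.

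By Lemma 11 the expected work is polynomial. Stopping at $n$ times this bound adds at most $1/n$ to the failure probability.

Finite precision causes no difficulty. Pinned values serve only as coin biases, so their bits can be generated on demand. Each $h_v$ is compared only with rationals of polynomial bit length, and only those in its window need be considered. Its density is bounded near the window. By a union bound over these rationals, polynomially many bits decide all comparisons, except with exponentially small probability. ∎

### D. Examples of the Threshold

**1) Uniform noise.** Let the noise be uniform on $[1-a,1+a]$, with rational $0<a\le1$. Both suprema are approached at the right endpoint, so $\kappa=(1+a)/(2a)$ and $\theta(s)=\kappa/s$. Theorem 2 and case 3 of Theorem 5 therefore match. For $l^4<l^2,l^3$, the threshold on *all* graphs is
$$l^1+l^4-l^2-l^3=\frac{2a}{1+a}\sqrt{(l^2-l^4)(l^3-l^4)}.$$
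For the costs $(6,3,3,1)$, offloading is easy when $a>1/3$ and hard when $a<1/3$.

**2) Equal inter-partition costs.** Let $s_1=s_2=s$. Then $\rho<1$ for $s>s^*$ and $\rho>1$ for $s<s^*$, where
$$s^*=\sup_t\bigl(tf(t)-\bar F(t)\bigr).$$
So $s^*$ is the threshold for $D\ge C\ln n$, while $s>\kappa$ suffices on all graphs. In the table, $Z$ is standard normal with density $\varphi$.

| Noise | $s^*$ | $\kappa$ |
|---|---|---|
| Uniform on $[0,1]$ | $1$ | $1$ |
| Exponential | $e^{-2}$ | $e^{-1}$ |
| Lognormal $e^{bZ}$ | $\varphi(b)/b-\Pr[Z>b]$ | $\varphi(0)/b$ |

In the last row $\kappa/s^*\ge e^{b^2/2}$, which is unbounded. Also $\kappa\to0$ as $b\to\infty$, so Theorems 2 and 5 give the following.

**Corollary 12.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix link costs with $\Delta>0$ and $l^4\le l^1$. Some admissible noise makes exact offloading solvable with high probability in polynomial time on all instances if and only if $l^4<l^2$ and $l^4<l^3$.*

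## V. Conclusion

For fixed non-submodular link costs with $l^4\le l^1$, the strict communication assumption decides whether multiplicative noise can make offloading easy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For each admissible noise, the transition on high-degree graphs occurs at $\theta(s_1)\theta(s_2)=1$. For uniform noise the same threshold holds on all graphs. The critical case $\rho=1$ remains open, as does the exact threshold on sparse graphs for noises such as the exponential and the lognormal.
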